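# A Short Convergence Proof for Markov-Chain Inference of Plackett–Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maystre and Grossglauser associate with a set of observed choices a Markov chain whose rates depend on its current distribution. Their main theorem states that this chain converges to the maximum-likelihood (ML) estimate of Luce's model from every positive initial distribution. We give a short, elementary proof. After division by the ML estimate, the distribution evolves by averaging over the sets of alternatives, and averaging reduces variance. The argument covers continuous time and the uniformized chain, and it gives an exponential rate that does not depend on the starting point. We also deduce, with one use of the arithmetic–geometric mean inequality, that the iterative algorithm I-LSR converges to the ML estimate.

## 1 Introduction

Luce's choice model [2], with its Bradley–Terry and Plackett–Luce variants, is a standard tool for learning from comparisons and rankings. Maystre and Grossglauser [1] observed that its likelihood equations are the balance equations of a Markov chain whose rates depend on the model parameters. Their Theorem 1 says that if the chain's current distribution is used as the parameter, then the chain converges to the ML estimate. This feedback makes the evolution nonlinear. Their proof therefore computes the Jacobian of a discretized step, studies products of Jacobians, and integrates along segments to obtain a contraction.

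In this paper, we replace that analysis by a one-line identity. The evolution depends on the observed winners only through the number of wins of each item, and the ML estimate reproduces these numbers exactly. Substituting the fitted numbers for the observed ones turns the evolution into an averaging process. The theorem then follows from the convexity of the square.

We first fix the notation. Section 2 reviews earlier work, Section 3 contains the proofs, Section 4 compares them with the original argument, and Section 5 concludes.

**Discrete choice model.** There are $n\ge 2$ items, with strengths given by a row vector in the open simplex $\Delta=\{\boldsymbol\pi\in\mathbf R_{>0}^n \mid \sum_i\pi_i=1\}$. We write $\pi(A)=\sum_{j\in A}\pi_j$. The data $\mathcal D$ consist of $d$ observations $(c_\ell,A_\ell)$, in which item $c_\ell$ is chosen from a set $A_\ell$ of at least two alternatives. The likelihood is

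$$\mathcal L(\boldsymbol\pi)=\prod_{\ell=1}^d\frac{\pi_{c_\ell}}{\pi(A_\ell)}.$$

The comparison graph has an edge from $j$ to $c_\ell$ for every $\ell$ and every $j\in A_\ell\setminus\{c_\ell\}$. As in [1], our only assumption is that this graph is strongly connected. Let

$$N_i=\{\ell\mid i\in A_\ell\},\qquad W_i=\{\ell\mid c_\ell=i\},\qquad a_i(\boldsymbol\pi)=\sum_{\ell\in N_i}\frac1{\pi(A_\ell)}.$$

Fix a maximizer $\hat{\boldsymbol\pi}\in\Delta$ of $\mathcal L$. Its existence is classical, and is proved for completeness in the supplementary material. As $\mathcal L$ is invariant under scaling, all partial derivatives of $\log\mathcal L$ vanish at $\hat{\boldsymbol\pi}$, that is,

$$|W_i|=\hat\pi_i\,a_i(\hat{\boldsymbol\pi})\qquad\forall i.\tag{1}$$

**Markov chain.** For $\boldsymbol\pi\in\Delta$, the rate from $j$ to $i\neq j$ defined in [1] is

$$\lambda_{ji}=\sum_{\ell\in W_i\cap N_j}\frac1{\pi(A_\ell)}.$$

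Let $Q(\boldsymbol\pi)$ be the matrix with these off-diagonal entries and zero row sums. The *inhomogeneous chain* evaluates the rates at its current distribution $\boldsymbol\pi^t$, which therefore obeys the forward equation

$$\tfrac{\mathrm d}{\mathrm dt}\boldsymbol\pi^t=\boldsymbol\pi^tQ(\boldsymbol\pi^t).\tag{2}$$

The *uniformized chain* with steps $\epsilon_k>0$ is

$$\boldsymbol\pi^{k+1}=\boldsymbol\pi^k\bigl(I+\epsilon_kQ(\boldsymbol\pi^k)\bigr).\tag{3}$$

Theorem 1 of [1] is stated for (2), and its proof works with (3) for a small constant step. We treat both.

## 2 Related work

The convergence of ML algorithms for this model has been studied since Zermelo [3] and Ford [4], who also identified the role of strong connectivity. Hunter [5] interpreted their iteration as a minorization-maximization algorithm and extended it to rankings. Rates for this iteration in terms of algebraic connectivity were obtained by Vojnovic et al. [6], and by Qu et al. [7] through an equivalence with Sinkhorn's algorithm. Newman [8] proposed a family of related iterations. Han et al. [9] analyze this family locally, using the fact that the Jacobian at the ML estimate is similar to a symmetric matrix. These results concern iterations other than (2) and (3).

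The chain of [1] builds on spectral methods such as Rank Centrality, due to Negahban et al. [10]. The closest work to ours is the contraction proof in the supplement of [1]. Nguyen and Zhang [11] adapt that proof to weighted observations, and the recent survey of Fang et al. [12] refers to [1] for the convergence of I-LSR. We are not aware of a proof of the theorem by another method.

Our tools are classical. It is well known that the win counts are sufficient statistics; see, e.g., [7]. Using convexity to show that a divergence decreases along a Markov evolution is the H-theorem of Morimoto [13]. Bounding the decay of the $\chi^2$-distance by a spectral gap is standard [14, 15], also for time-inhomogeneous chains [16]. The passage from increasing likelihood to convergence in Section 3.2 is the usual one, as in [5]. What we add, to our knowledge, is the use of identity (5) to bring the nonlinear chain within reach of these tools, and the likelihood inequality (10) for I-LSR.

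## 3 Convergence

We first rewrite the chain as an averaging process and prove the main theorem. We then turn to I-LSR and to other kinds of data.

### 3.1 The chain as an averaging process

Subtracting the flow out of item $i$ from the flow into it gives, for any row vector $\boldsymbol\mu$,

$$[\boldsymbol\mu Q(\boldsymbol\pi)]_i=\sum_{\ell\in W_i}\frac{\mu(A_\ell)-\mu_i}{\pi(A_\ell)}-\sum_{\ell\in N_i\setminus W_i}\frac{\mu_i}{\pi(A_\ell)}=\sum_{\ell\in W_i}\frac{\mu(A_\ell)}{\pi(A_\ell)}-\mu_i\,a_i(\boldsymbol\pi).\tag{4}$$

For $\boldsymbol\mu=\boldsymbol\pi$, this equals $|W_i|-\pi_ia_i(\boldsymbol\pi)$. Introduce the ratios and their $\hat{\boldsymbol\pi}$-weighted averages over the sets of alternatives,

$$r_i=\frac{\pi_i}{\hat\pi_i},\qquad \bar r_\ell=\frac{\sum_{j\in A_\ell}\hat\pi_jr_j}{\hat\pi(A_\ell)}=\frac{\pi(A_\ell)}{\hat\pi(A_\ell)}.$$

Substituting (1) for $|W_i|$, we obtain

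$$\boxed{\;\frac{[\boldsymbol\pi Q(\boldsymbol\pi)]_i}{\hat\pi_i}=\sum_{\ell\in N_i}\Bigl(\frac1{\hat\pi(A_\ell)}-\frac{r_i}{\pi(A_\ell)}\Bigr)=\sum_{\ell\in N_i}\frac{\bar r_\ell-r_i}{\pi(A_\ell)}.\;}\tag{5}$$

Thus every ratio is pulled towards the averages of the sets that contain it. We measure progress by the variance of the ratios, which is the $\chi^2$-distance

$$V(\boldsymbol\pi)=\sum_i\frac{(\pi_i-\hat\pi_i)^2}{\hat\pi_i}=\sum_i\hat\pi_i(r_i-1)^2=\sum_i\hat\pi_ir_i^2-1.$$

For $\boldsymbol s\in\mathbf R^n$, consider the quadratic form $\sum_\ell\sum_{i\in A_\ell}\hat\pi_i(s_i-\bar s_\ell)^2$, where $\bar s_\ell$ is the $\hat{\boldsymbol\pi}$-weighted average of $\boldsymbol s$ over $A_\ell$. It vanishes only if $\boldsymbol s$ is constant on every $A_\ell$, and hence constant by connectivity. It is therefore positive definite on the subspace $\sum_i\hat\pi_is_i=0$, where it is at least $\gamma\sum_i\hat\pi_is_i^2$ for some $\gamma>0$ that depends only on $\mathcal D$. Taking $s_i=r_i-1$ and using $\pi(A_\ell)\le1$, we find that for every $\boldsymbol\pi\in\Delta$,

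$$\sum_i\hat\pi_i\sum_{\ell\in N_i}\frac{\bar r_\ell^{\,2}-r_i^2}{\pi(A_\ell)}=-\sum_\ell\frac1{\pi(A_\ell)}\sum_{i\in A_\ell}\hat\pi_i(r_i-\bar r_\ell)^2\le-\gamma V(\boldsymbol\pi).\tag{6}$$

The equality follows by exchanging the sums and using the usual formula for the variance within each $A_\ell$.

**Theorem 1.** *The inhomogeneous chain converges to $\hat{\boldsymbol\pi}$ from every $\boldsymbol\pi^0\in\Delta$. More precisely:*

*(a) Equation (2) has a unique solution in $\Delta$ for all $t\ge0$, and $V(\boldsymbol\pi^t)\le e^{-\gamma t}\,V(\boldsymbol\pi^0)$.*

*(b) If $\epsilon_k\max_ia_i(\boldsymbol\pi^k)\le1$ for all $k$, then the matrices in (3) are stochastic, $\boldsymbol\pi^k\in\Delta$, and*

$$V(\boldsymbol\pi^k)\le e^{-\gamma(\epsilon_0+\dots+\epsilon_{k-1})}\,V(\boldsymbol\pi^0).$$

*The condition holds for every constant step $\epsilon\le m/\max_ia_i(\hat{\boldsymbol\pi})$, where $m=\min_i\pi_i^0/\hat\pi_i$.*

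*Proof.* (a) The vector field in (2) is smooth on $\Delta$ and preserves $\sum_i\pi_i$, so there is a unique local solution. Along it, $\dot r_i$ is given by (5). As $2r_i(\bar r_\ell-r_i)\le\bar r_\ell^{\,2}-r_i^2$, inequality (6) gives

$$\dot V=\sum_i2\hat\pi_ir_i\dot r_i\le-\gamma V,\tag{7}$$

which is the claimed bound. To see that the solution exists for all time, note that no ratio ever reaches the barrier $\frac m2e^{-t}$. Indeed, a first ratio to reach it would have $\dot r_i\le-\frac m2e^{-t}<0$ at that moment. It would also be a smallest ratio, so that $\dot r_i\ge0$ by (5). On bounded time intervals the solution thus stays in a compact subset of $\Delta$, and it extends to all $t\geq 0$.

(b) Consider one step from $\boldsymbol\pi\in\Delta$ to $\boldsymbol\pi'$ with $\epsilon\max_ia_i(\boldsymbol\pi)\le1$. The matrix $I+\epsilon Q(\boldsymbol\pi)$ is stochastic because $|Q_{ii}(\boldsymbol\pi)|\le a_i(\boldsymbol\pi)$. By (5), the new ratios are

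$$r_i'=\bigl(1-\epsilon a_i(\boldsymbol\pi)\bigr)\,r_i+\sum_{\ell\in N_i}\frac{\epsilon}{\pi(A_\ell)}\,\bar r_\ell.\tag{8}$$

This is a convex combination, so

$$(r_i')^2\le r_i^2+\epsilon\sum_{\ell\in N_i}\frac{\bar r_\ell^{\,2}-r_i^2}{\pi(A_\ell)}.$$

By (6), $V(\boldsymbol\pi')\le(1-\gamma\epsilon)V(\boldsymbol\pi)\le e^{-\gamma\epsilon}V(\boldsymbol\pi)$. Equation (8) also shows that the smallest ratio does not decrease. By induction, $\boldsymbol\pi^k\ge m\hat{\boldsymbol\pi}$ coordinatewise. Hence $\boldsymbol\pi^k\in\Delta$ and $a_i(\boldsymbol\pi^k)\le a_i(\hat{\boldsymbol\pi})/m$, which gives the claim about constant steps. $\square$

We did not assume that the ML estimate is unique. Any $\boldsymbol\pi\in\Delta$ with $|W_i|=\pi_ia_i(\boldsymbol\pi)$ for all $i$ is a constant solution of (2), and so equals $\hat{\boldsymbol\pi}$ by Theorem 1.

### 3.2 Iterative Luce Spectral Ranking

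I-LSR [1, Algorithm 2] is a different process from (2) and (3), as it lets the chain reach equilibrium before it updates the rates. It iterates the map $S$, where $S(\boldsymbol\pi)\in\Delta$ is the stationary distribution of the irreducible generator $Q(\boldsymbol\pi)$. This map is continuous, because $S(\boldsymbol\pi)$ solves a nonsingular linear system whose coefficients are continuous in $\boldsymbol\pi$. The following result is not needed for Theorem 1, but it is the form of convergence used in practice.

**Theorem 2.** *For every $\boldsymbol\pi\in\Delta$ other than $\hat{\boldsymbol\pi}$, we have $\mathcal L(S(\boldsymbol\pi))>\mathcal L(\boldsymbol\pi)$. The iterates of $S$ converge to $\hat{\boldsymbol\pi}$ from every starting point in $\Delta$.*

*Proof.* Let $\boldsymbol\mu=S(\boldsymbol\pi)$, and let

$$u_\ell=\frac{\pi_{c_\ell}/\pi(A_\ell)}{\mu_{c_\ell}/\mu(A_\ell)}$$

be the likelihood ratio of observation $\ell$. Expression (4) vanishes, and multiplying it by $\pi_i/\mu_i$ gives

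$$\sum_{\ell\in W_i}u_\ell=\pi_i\,a_i(\boldsymbol\pi)\qquad\forall i.\tag{9}$$

Summing over $i$ yields $\sum_\ell u_\ell=\sum_\ell\sum_{i\in A_\ell}\pi_i/\pi(A_\ell)=d$. By the arithmetic–geometric mean inequality,

$$\frac{\mathcal L(\boldsymbol\pi)}{\mathcal L(\boldsymbol\mu)}=\prod_\ell u_\ell\le1.\tag{10}$$

Equality forces $u_\ell=1$ for all $\ell$. In that case (9) reads $|W_i|=\pi_ia_i(\boldsymbol\pi)$, so $\boldsymbol\pi=\hat{\boldsymbol\pi}$.

The likelihoods of the iterates therefore increase to a limit $L$. The iterates stay in a superlevel set of $\mathcal L$, which is a compact subset of $\Delta$ (see the supplementary material). By continuity, every accumulation point $\boldsymbol\pi$ satisfies $\mathcal L(S(\boldsymbol\pi))=L=\mathcal L(\boldsymbol\pi)$, and so equals $\hat{\boldsymbol\pi}$. $\square$

### 3.3 Partial rankings and weighted observations

The Plackett–Luce likelihood of a $k$-way ranking is a product of $k-1$ choice probabilities, one for each position but the last. Our proofs assume nothing about how the choices were generated, so both theorems apply to rankings of any lengths.

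Observations can also carry weights $q_\ell>0$, as in [11]. It suffices to insert $q_\ell$ in every sum over observations, including the counts $|W_i|$ and $d$, and to raise the $\ell$-th factor of the likelihood to the power $q_\ell$. Inequality (10) then follows from the weighted arithmetic–geometric mean inequality.

## 4 Comparison with the contraction proof

We compare the two proofs in terms of (*a*) their ingredients and (*b*) the step sizes they cover.

**Ingredients.** The proof in [1] has six steps:

1. Show, by a concave reparametrization, that the invariant distribution is unique.
2. Compute the Jacobian of the uniformized map and check that it is stochastic.
3. Bound the entries of a product of Jacobians from below.
4. Split off a constant matrix and integrate along a segment.
5. Apply the contraction principle to a power of the map.
6. Recombine the resulting subsequences.

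The proof in Section 3.1 uses identity (5), the positivity of one fixed quadratic form, and the convexity of the square. It never differentiates the map, and it looks at only one step of one trajectory. It treats continuous time directly, and uniqueness comes out as a consequence.

**Step size.** In [1], the step $\epsilon$ is described as small enough to make the transition matrix stochastic. Two examples show why Theorem 1(b) has to be more specific.

First, a constant step must in general depend on the starting point. If some $A_\ell$ omits an item, then $1/\pi(A_\ell)$ is unbounded on $\Delta$, and no $\epsilon>0$ makes $I+\epsilon Q(\boldsymbol\pi)$ stochastic on all of $\Delta$. A contraction proof then needs the further step of confining the iterates to a smaller set. In our proof, this confinement is immediate from (8).

Second, stochasticity alone does not imply convergence. With two items that each win once, both rates equal $1$, and the step $\epsilon=1$ swaps $\pi_1$ and $\pi_2$ forever.

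The only case in which one step size serves the whole simplex is when every $A_\ell$ contains all the items. There $a_i\equiv d$, and the diagonal entries of the Jacobian in [1] are $1-\epsilon d(1-\pi_i)$. The contraction proof requires these to be nonnegative on $\Delta$. This means $\epsilon\le1/d$, which is exactly the condition of Theorem 1(b).

## 5 Conclusion

Measured relative to the ML estimate, the chain of Maystre and Grossglauser is an averaging process in which every observed set has weight at least one. This gives a short proof of their convergence theorem under the original hypothesis, in continuous and in discrete time, with an exponential rate. The same expression for the flow shows that I-LSR increases the likelihood at every iteration until it reaches a fixed point, and that it converges to the ML estimate.

## Supplementary material: existence of the ML estimate

We recall the classical argument [3, 4, 5]. Let $0<\eta\le1$, and let $\boldsymbol\pi\in\Delta$ satisfy $\mathcal L(\boldsymbol\pi)\ge\eta$. Every factor of $\mathcal L$ is at most $1$, so every factor is at least $\eta$. Hence $\pi_i\ge\eta\pi_j$ for every edge from $j$ to $i$ in the comparison graph. Some coordinate is at least $1/n$, and every item can be reached from that one along at most $n-1$ edges. It follows that $\pi_i\ge\eta^{n-1}/n$ for all $i$.

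By continuity of $\mathcal L$, the set $\{\boldsymbol\pi\in\Delta\mid\mathcal L(\boldsymbol\pi)\ge\eta\}$ is therefore compact. It is nonempty when $\eta$ is a value taken by $\mathcal L$, so $\mathcal L$ attains its maximum on $\Delta$. $\square$
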